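\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\one{\mathbf{1}}
\def\hmax{\bar{h}}
\def\cut{\operatorname{cut}}
\def\tr{\operatorname{tr}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Double Integrator Consensus on Changing Balanced Digraphs with Prescribed Laplacian Eigenvalues:\\ A Quadratic Lower Bound for Linear Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sevim and Goren-Sumer showed that one static gain brings any number $N$ of double integrators to consensus under nonuniform sampling with intervals below $\hmax$, if the changing graphs are undirected and connected and their nonzero Laplacian eigenvalues lie in a given interval $[\lambda_2,\lambda_N]$. This article determines what remains of that result for balanced digraphs, in which each node has equal in-degree and out-degree. A balanced digraph is constructed that has exactly the Laplacian spectrum of a complete graph, while the algebraic connectivity of its mirror graph is smaller by a factor of order $N^2$. It follows that no fixed gain, and no fixed linear time-invariant compensator driven only by relative positions and velocities, achieves consensus for all $N$, even under uniform sampling. Moreover, every linear protocol that uses relative measurements and one exchange per sample has worst-case convergence rate $O(\lambda_2/(\hmax\lambda_N N^2))$, whatever its memory. When the in-degrees are at most $\lambda_N$, as they always are in the undirected case, an explicit static gain attains this order, and the set of all admissible static gains is determined up to absolute constants for $N\ge25$.
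\end{abstract}

\section{Introduction}
Consensus controllers for multiagent systems are commonly designed from bounds on the eigenvalues of the graph Laplacian, since such bounds are easier to obtain than the graph itself. The design is harder when the graph changes. For single integrators, the classical setting is that of balanced digraphs, where the convergence rate under switching is bounded below by the algebraic connectivity of the symmetrized, or mirror, graph \citep{OlfatiSaber2004}. Double integrators need stronger conditions under directed switching \citep{Ren2007}. Sampled-data designs for changing directed graphs are given in \citep{Gao2011}, and constant gains for single-input agents under arbitrary switching are constructed in \citep{Valcher2017}.

Our starting point is the work of Sevim and Goren-Sumer \citep{Sevim2023}. For any maximum sampling interval $\hmax$ and any interval $[\lambda_2,\lambda_N]$ of nonzero Laplacian eigenvalues, they give a static gain for double integrators that tolerates arbitrary sampling and arbitrary switching. The gain depends on these three numbers and not on the number of agents $N$. Their graphs have symmetric weights. Such graphs are called balanced in their preprint and undirected in the journal version, and more general graphs are left for future study. The first case to decide is therefore that of graphs which are balanced in the usual sense of \citep{OlfatiSaber2004}.

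The known obstructions to scalability do not decide this case. On a directed cycle, the gain for double integrators has to grow as $N^2$ \citep{Junussov2014}, and a general theory of such fragilities is given in \citep{Tegling2023}. A quadratic lower bound for a class of averaging algorithms on the line graph is proved in \citep{Olshevsky2011}. In these results a Laplacian eigenvalue approaches the origin, which is exactly what the hypothesis of \citep{Sevim2023} excludes. That hypothesis even permits $\lambda_2=\lambda_N$, the spectrum regarded as optimal for synchronization \citep{Nishikawa2006,Dieci2026}.

In this work we show that passing from undirected to balanced graphs costs a factor of order $N^2$. Theorem~\ref{thm:graph} gives, for each $N\ge4$, a balanced digraph with Laplacian eigenvalues $0,1,\dots,1$ whose mirror graph has algebraic connectivity at most $65/N^2$. Switching among scaled copies of this graph, its reverse and the complete graph leads to the following results, for every choice of $0<\lambda_2\le\lambda_N$.
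\begin{itemize}
\item For $N\ge12$, no linear protocol with relative measurements and one exchange per sample can guarantee a contraction factor per sample below $1-130\lambda_2/(\lambda_NN^2)$. The protocol may be time-varying, may have unlimited memory and may know $N$ (Theorem~\ref{thm:linear}).
\item Any fixed linear time-invariant compensator that each agent runs on its relative position and velocity loses consensus for all large $N$, even under uniform sampling (Theorem~\ref{thm:lti}).
\item If the in-degrees are at most $\lambda_N$ and $N\ge25$, the admissible position and velocity gains are described, up to absolute constants, by $0<k_v\lesssim1/(\hmax\lambda_N)$ and $0<k_p\lesssim\lambda_2k_v^2/N^2$. The best rate of the linear protocols above is of exact order $\lambda_2/(\hmax\lambda_NN^2)$, and a static gain attains this order (Theorem~\ref{thm:static} and Corollary~\ref{cor:rate}).
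\end{itemize}

The closest earlier work on the graph problem is by Mehta and Schulman \citep{Mehta2020}. For a doubly stochastic matrix with a constant eigenvalue gap, they prove that the edge expansion is $\Omega(N^{-1})$ and that the gap of the symmetrized matrix is $\Omega(N^{-2})$. Their example has all nontrivial eigenvalues equal to zero and edge expansion at most $N^{-1/2}$, which bounds the symmetrized gap by $O(N^{-1/2})$. A candidate family with expansion $O(N^{-1})$ is proposed in \citep{Mehta2022}. In view of the lower bound on expansion, no cut can certify a symmetrized gap below order $N^{-1}$. We reach $N^{-2}$ in another way, by placing a third of the nodes on a directed path with no side edges. To our knowledge, it was not known that the exponent $2$ is attained.

Section 2 collects the tools. Section 3 defines the graphs and protocols under study. The construction and the bounds are proved in Section 4 and evaluated on examples in Section 5. Section 6 concludes.

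Throughout, $\abs{\cdot}$ is the Euclidean norm, $\norm{\cdot}$ is the induced matrix norm and $\rho(\cdot)$ is the spectral radius. The standard basis vectors of $\R^N$ are $e_i$, the vector of ones is $\one$, and $\Pi:=I-\one\one^T/N$. The index $k$ counts sampling instants.

\section{Preliminaries}
\subsection{Graph Theory}
A graph on the nodes $1,\dots,N$ is given by weights $w_{ij}\ge0$ with $w_{ii}=0$, where $w_{ij}>0$ means that agent $i$ receives information from agent $j$. The in-degrees are $d_i:=\sum_jw_{ij}$, and the Laplacian is defined by $(Lx)_i:=\sum_jw_{ij}(x_i-x_j)$. We identify a graph with its Laplacian. The graph is \emph{undirected} if $L=L^T$ and \emph{balanced} if $\one^TL=0$.

Let $L$ be balanced. Then $L^T$ is the Laplacian of the reversed graph, $\Pi L=L\Pi=L$, and
\begin{equation}\label{eq:form}
x^TLx=\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2.
\end{equation}
The Cauchy--Schwarz inequality gives $(Lx)_i^2\le d_i\sum_jw_{ij}(x_i-x_j)^2$, so
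\begin{equation}\label{eq:degree}
\abs{Lx}^2\le2\Big(\max_id_i\Big)\,x^TLx.
\end{equation}
For a set of nodes $S$, balance also implies
\[ \cut(S):=\sum_{i\in S,\,j\notin S}w_{ij}=\sum_{i\in S,\,j\notin S}w_{ji}. \]

\begin{definition}[\cite{OlfatiSaber2004}]
The mirror graph of a balanced graph $L$ is $(L+L^T)/2$. Its algebraic connectivity is
\[ \gamma(L):=\min_{\Pi x\ne0}\frac{x^TLx}{\abs{\Pi x}^2}. \]
\end{definition}

\subsection{A Bound on the Mirror Connectivity}
The order $N^{-2}$ in the next lemma appears in \citep[Lemma 6]{Mehta2020}, with a bound that is quadratic in the eigenvalue gap. We need a bound that is linear in $\lambda_2$. The proof combines the eigentime identity for commute times \citep{Aldous2002} with the sorting argument used for averaging algorithms in \citep{Nedic2009}.

\begin{lemma}\label{lem:mirror}
Let $L$ be balanced, let its zero eigenvalue be simple, and let its other eigenvalues have modulus at least $\lambda_2$. Then
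\[ \gamma(L)\ge\frac{2\lambda_2}{N(N-1)}. \]
\end{lemma}
\begin{proof}
Every nonempty proper set $S$ has $\cut(S)>0$. Otherwise its indicator vector $\one_S$ would be a second null vector of $L$. Let $L^\#$ be the inverse of $L$ on $\one^\perp$, extended by $L^\#\one=0$, and put $H:=\tr L^\#\le(N-1)/\lambda_2$.

For $i\ne j$ let $\phi:=L^\#(e_i-e_j)$ and $\Omega_{ij}:=\phi_i-\phi_j$, so that $\Omega_{ij}=\Omega_{ji}$. Suppose that the set $S$ of maximizers of $\phi$ does not contain $i$. For $a\in S$ we then have $(L\phi)_a\le0$, while each term $w_{ab}(\phi_a-\phi_b)$ is nonnegative. This forces $\cut(S)=0$, which is impossible. So $\phi$ is maximal at $i$, and similarly it is minimal at $j$. In particular $\Omega_{ij}\ge0$. For any $S$ with $i\in S$ and $j\notin S$, balance gives
\[ 1=\one_S^TL\phi=\sum_{a\in S,\,b\notin S}(w_{ba}\phi_a-w_{ab}\phi_b)\le\cut(S)\,\Omega_{ij}. \]
Since $\sum_{i<j}(e_i-e_j)(e_i-e_j)^T=N\Pi$, we have $\sum_{i<j}\Omega_{ij}=NH$. Hence $H>0$, and every set $S$ of $n$ nodes satisfies
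\begin{equation}\label{eq:cut}
\cut(S)\ge\frac{n(N-n)}{NH}.
\end{equation}

Now take $x\in\R^N$, label the nodes so that $x_1\le\dots\le x_N$, and put $\delta_n:=x_{n+1}-x_n$. For $i<j$,
\[ \sum_{n=i}^{j-1}\delta_n^2\le(x_j-x_i)^2\le(j-i)\sum_{n=i}^{j-1}\delta_n^2. \]
The left inequality, together with \eqref{eq:form} and \eqref{eq:cut}, gives
\[ x^TLx\ge\sum_n\cut(\{1,\dots,n\})\,\delta_n^2\ge\frac1{NH}\sum_nn(N-n)\delta_n^2. \]
The right inequality and the identity $\sum_{i\le n<j}(j-i)=n(N-n)N/2$ give
\[ \abs{\Pi x}^2=\frac1N\sum_{i<j}(x_j-x_i)^2\le\frac12\sum_nn(N-n)\delta_n^2. \]
Therefore $\gamma(L)\ge2/(NH)$.
\end{proof}

\subsection{Instability of Switched Discrete Systems}
It is standard that the joint spectral radius of a set of matrices equals that of its convex hull \citep{Jungers2009}. We use the expansion behind this fact with coefficients of both signs.

\begin{lemma}\label{lem:expand}
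Consider $z_{k+1}=\Phi_k(L_k)z_k$, where each matrix $\Phi_k(L)$ is an affine function of $L$. Let $L^{(1)},L^{(2)},L^{(3)}$ be matrices, let $\nu_1,\nu_2,\nu_3$ be real numbers with sum $1$, and put $L_\nu:=\sum_j\nu_jL^{(j)}$. Let $z_k^\nu$ be the solution for the constant sequence $L_k=L_\nu$. Then, for every $k$ and every linear functional $\psi$,
\[ \abs{\psi(z_k^\nu)}\le\Big(\sum_j\abs{\nu_j}\Big)^k\max\abs{\psi(z_k)}, \]
where the maximum is over the solutions with the same initial state and with $L_0,\dots,L_{k-1}\in\{L^{(1)},L^{(2)},L^{(3)}\}$.
\end{lemma}
\begin{proof}
We have $\Phi_k(L_\nu)=\sum_j\nu_j\Phi_k(L^{(j)})$, and therefore
\begin{equation}\label{eq:expand}
\Phi_{k-1}(L_\nu)\cdots\Phi_0(L_\nu)=\sum_{j_0,\dots,j_{k-1}}\nu_{j_0}\cdots\nu_{j_{k-1}}\,\Phi_{k-1}(L^{(j_{k-1})})\cdots\Phi_0(L^{(j_0)}).
\end{equation}
Apply both sides to $z_0$ and use the triangle inequality.
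\end{proof}

\begin{theorem}[\cite{Berger1992}]\label{thm:bw}
For a finite set of square matrices, let $\mathcal M_k$ be the set of its products of length $k$. Then
\[ \lim_{k\to\infty}\max_{M\in\mathcal M_k}\norm{M}^{1/k}=\limsup_{k\to\infty}\max_{M\in\mathcal M_k}\rho(M)^{1/k}. \]
\end{theorem}

\begin{corollary}\label{cor:unstable}
In Lemma~\ref{lem:expand}, suppose that $\Phi_k=\Phi$ does not depend on $k$ and that $\rho(\Phi(L_\nu))>\sum_j\abs{\nu_j}$. Then some periodic sequence in $\{L^{(1)},L^{(2)},L^{(3)}\}$ has an unbounded solution.
\end{corollary}
\begin{proof}
Taking norms in \eqref{eq:expand} shows that the limit in Theorem~\ref{thm:bw}, for the matrices $\Phi(L^{(j)})$, is at least $\rho(\Phi(L_\nu))/\sum_j\abs{\nu_j}>1$. So some finite product has spectral radius greater than $1$. Repeat it periodically.
\end{proof}

\subsection{A Switched Oscillator}
A lightly damped oscillator can be destabilized by switching its gain. This is classical in the theory of absolute stability, see \citep{Margaliot2006}. We need explicit constants.

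\begin{lemma}\label{lem:oscillator}
Let $0<a_2\le1/9$ and $a_1:=9a_2$. There are $\tau_1,\tau_2>0$ with the following property. The solution of
\[ y''+a(y'+y)=0,\qquad (y,y')(0)=(1,0), \]
with $a=a_1$ for a time $\tau_1$ and then $a=a_2$ for a time $\tau_2$, ends at a point $(\beta,0)$ with $\abs{\beta}>1$.
\end{lemma}
\begin{proof}
Write $a_i=4\sin^2\varphi_i$ with $0<\varphi_i\le\pi/6$. The oscillation frequency in phase $i$ is $\omega_i=\sin2\varphi_i$, so $a_i/\omega_i=2\tan\varphi_i$. In each phase the quantity $E:=(y')^2+ay(y'+y)$ satisfies $E'=-aE$.

In the first phase $y'$ is a multiple of $e^{-a_1\tau/2}\sin\omega_1\tau$, whose derivative vanishes at $\tau_1:=(\pi/2-\varphi_1)/\omega_1$. At that time $y'+y=0$, so $E$ does not jump at the switch, and the second phase starts with $y''=0$. With time measured from the switch, $y'$ is then a multiple of $e^{-a_2\tau/2}\cos(\omega_2\tau-\varphi_2)$, which vanishes at $\tau_2:=(\pi/2+\varphi_2)/\omega_2$. Comparing the final and initial values of $E$ gives
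\[ \beta^2=9\exp(-a_1\tau_1-a_2\tau_2). \]
Since $\theta\cot\theta$ decreases on $(0,\pi/2)$ and $\sin\varphi_2\le1/6$,
\[ a_1\tau_1=(\pi-2\varphi_1)\tan\varphi_1\le\frac{2\pi}{3\sqrt3},\qquad a_2\tau_2=(\pi+2\varphi_2)\tan\varphi_2<\frac4{\sqrt{35}}. \]
The sum is less than $1.89$, and $1.89<\ln9$.
\end{proof}

\section{Problem Formulation}
Fix $\hmax>0$ and $0<\lambda_2\le\lambda_N$. As in \citep{Sevim2023}, $\lambda_2$ and $\lambda_N$ denote the endpoints of the eigenvalue interval, and they do not vary with $N$. The agents obey $\dot p_i=v_i$, $\dot v_i=u_i$. The sampling instants $0=t_0<t_1<\cdots$ tend to infinity, and $h_k:=t_{k+1}-t_k\in(0,\hmax)$. The input is held constant between samples, so the stacked vectors at the sampling instants satisfy
\begin{equation}\label{eq:plant}
p_{k+1}=p_k+h_kv_k+\tfrac12h_k^2u_k,\qquad v_{k+1}=v_k+h_ku_k.
\end{equation}
The disagreement is $\Delta(t):=(\abs{\Pi p(t)}^2+\abs{\Pi v(t)}^2)^{1/2}$, and consensus means $\Delta(t)\to0$. The graph $L_k$ at time $t_k$ is an arbitrary member of the following class.

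\begin{definition}
$\B_N$ is the set of balanced graphs on $N$ nodes whose zero eigenvalue is simple, whose other eigenvalues lie in $[\lambda_2,\lambda_N]$, and whose in-degrees are at most $\lambda_N$.
\end{definition}

For an undirected graph the last condition is automatic, because $d_i=e_i^TLe_i\le\lambda_N$. So the undirected members of $\B_N$ are precisely the graphs treated in \citep{Sevim2023}. The controller used there is the static gain
\begin{equation}\label{eq:static}
u_k=-L_k(k_pp_k+k_vv_k).
\end{equation}
We call $(k_p,k_v)$ \emph{admissible} if it achieves consensus for all initial states, all sampling sequences and all graph sequences in $\B_N$. Our bound on the rate applies to a much larger family of controllers.

\begin{definition}\label{def:linear}
A \emph{linear protocol} has a memory vector $\eta_k$ with $\eta_0=0$ and is given by
\[ Y_k=L_k\mat{p_k&v_k&M_k(\eta_k)},\qquad (u_k,\eta_{k+1})=\Gamma_k(\eta_k,Y_k). \]
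Here $M_k$ and $\Gamma_k$ are linear maps, and $M_k(\eta_k)$ is a matrix whose $i$th row is the message sent by agent $i$. The maps and the dimensions may depend on $k$, $N$, $\lambda_2$, $\lambda_N$ and the entire sampling sequence, but not on the graphs.
\end{definition}

This covers static gains, dynamic compensators, and distributed observers that exchange their estimates once per sample. The agents may use different controllers, and $\Gamma_k$ may even be centralized. Absolute state measurements, nonlinear operations and several exchanges over the same graph within one sample are not covered.

A protocol \emph{has rate} $\alpha$ if, for each sampling sequence, there is a constant $C$ such that $\Delta(t)\le Ce^{-\alpha t}\Delta(0)$ for all $t\ge0$, all initial agent states and all graph sequences in $\B_N$. Let $\alpha_N^*$ be the supremum of the rates of linear protocols. Our aim is to determine $\alpha_N^*$ and the set of admissible gains up to absolute constants.

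\section{Main Results}
\subsection{A Balanced Graph with the Spectrum of the Complete Graph}
We look for a Laplacian $I-P$, where $P$ is doubly stochastic and its Markov chain becomes exactly uniform after finitely many steps. A third of the nodes will form a directed path on which the chain moves deterministically. Probability that leaves the path spreads uniformly over a growing set of the other nodes, and this set returns exactly $1/N$ to the path at each step. Tracking uniform distributions on growing sets is an idea familiar from strong stationary duality \citep{Diaconis1990}, and the constant return rate after a forbidden period is modeled on Shearer's measure \citep{Shearer1985}.

Let $N\ge4$ and put
\[ \ell:=\lfloor(N-1)/3\rfloor,\qquad m:=N-\ell,\qquad b:=N-2\ell. \]
Then $m=b+\ell$, $2m-b=N$ and $2b\ge m+1$. Write $\sigma_i:=e_1^T+\dots+e_i^T$. For $b\le i<m$ define
\[ r_i:=\frac{i(2m-i-1)}{(i+1)(2m-i)}=1-\frac{2m}{(i+1)(2m-i)},\qquad c_i:=\frac{i}{2m-i}, \]
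and define the row vectors
\[ R_i:=r_i\sigma_{i+1}+c_ie_{m+1}^T\quad(b\le i<m),\qquad R_m:=\sigma_{m+1}-\frac{\sigma_b}{b}. \]
The matrix $P$ is given by its rows:
\begin{equation}\label{eq:P}
e_i^TP:=\begin{cases}
R_b/b,&1\le i\le b,\\
R_i-R_{i-1},&b<i\le m,\\
e_{i+1}^T,&m<i<N,\\
\sigma_b/b,&i=N.
\end{cases}
\end{equation}
The path consists of the nodes $m+1,\dots,N$. Note that $\sigma_iP=R_i$ for $b\le i\le m$.

\begin{theorem}\label{thm:graph}
For every $N\ge4$, the matrix $I-P$ is the Laplacian of a balanced graph with in-degrees at most $1$. Its eigenvalues are $0,1,\dots,1$, and
\[ \gamma(I-P)\le\frac{65}{N^2}. \]
\end{theorem}
\begin{proof}
\emph{$P$ is doubly stochastic.} The numbers $r_i$ and $c_i$ are positive and increase with $i$, because $(i+1)(2m-i)$ increases for $i\le m-1$. Hence $R_b\ge0$, and $R_i-R_{i-1}\ge0$ for $b<i<m$. Since $r_{m-1}=c_{m-1}=(m-1)/(m+1)$, row $m$ equals
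\[ R_m-R_{m-1}=\frac{2}{m+1}\sigma_{m+1}-\frac1b\sigma_b, \]
which is nonnegative because $2b\ge m+1$. We have $R_i\one=i$ for $b\le i\le m$, so each row of $P$ sums to $1$. Finally,
\[ \one^TP=R_m+\sum_{i=m+2}^Ne_i^T+\frac{\sigma_b}{b}=\one^T. \]
Thus $I-P$ is a balanced Laplacian with in-degrees $1-P_{ii}\le1$.

\emph{The spectrum.} For $0\le j\le\ell$ let
\[ \pi_j:=\frac1N\Big(\frac{2m-b-j}{b+j}\,\sigma_{b+j}+\sum_{i=1}^je_{m+i}^T\Big). \]
Then $\pi_0=\sigma_b/b$ and $\pi_\ell=\one^T/N$. The identities
\[ \frac{2m-i}{i}\,r_i=\frac{2m-i-1}{i+1},\qquad\frac{2m-i}{i}\,c_i=1, \]
used with $i=b+j$, show that $\pi_jP=\pi_{j+1}$ for $0\le j<\ell$.

Let $Z$ be the subspace of row vectors that some power of $P$ maps to a multiple of $\one^T$. It contains every $\pi_j$. It contains $e_i^T$ for $i>m$, since $e_i^TP^{N-i+1}=\pi_0$. By the formula for $\pi_j$ it then contains $\sigma_b,\dots,\sigma_m$, and hence $e_i^T$ for $b<i\le m$. It also contains $e_i^T$ for $i\le b$, since $e_i^TP=\pi_0P$. So $Z$ is the whole space, and $P$ is nilpotent modulo the span of $\one^T$. The eigenvalues of $P$ are therefore $1,0,\dots,0$.

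\emph{The mirror graph.} Let $n:=\ell+1$, so that $3(n-1)<N\le3n$. Put $x_{m+j}:=j(n-j)$ for $1\le j\le\ell$ and $x_i:=0$ for $i\le m$. With $s:=n(n^2-1)/6$, the last two cases of \eqref{eq:P} give
\[ x^T(I-P)x=\frac12\sum_{j=0}^{n-1}(n-2j-1)^2=s. \]
Also $\one^Tx=s$ and $\abs{x}^2=s(n^2+1)/5$. Consequently
\[ \frac{\abs{\Pi x}^2}{x^T(I-P)x}=\frac{n^2+1}{5}-\frac sN\ge\frac{n^2+1}5-\frac{n(n+1)}{18}=\frac{5n^2}{36}+\frac{(n-5)^2+11}{180}. \]
The right side is at least $5N^2/324$, and $324/5<65$.
\end{proof}

By Lemma~\ref{lem:mirror}, every balanced graph with this spectrum has $\gamma\ge2/N^2$. So the order in Theorem~\ref{thm:graph} is the smallest possible.

\subsection{A Lower Bound for All Linear Protocols}
From now on let $N\ge12$ and put
\[ g:=\frac{65\lambda_2}{N^2}<\frac{\lambda_N}2. \]
All our negative results use only the three graphs
\begin{equation}\label{eq:three}
L^{(1)}:=\lambda_2(I-P),\qquad L^{(2)}:=\lambda_2(I-P^T),\qquad L^{(3)}:=\lambda_N\Pi.
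\end{equation}
They belong to $\B_N$, and each has the spectrum of a complete graph with equal weights.

Let $\gamma:=\gamma(L^{(1)})\in(0,g]$, and let $f\perp\one$ be a unit eigenvector of $(L^{(1)}+L^{(2)})/2$ for the eigenvalue $\gamma$. For any real $\mu$ set
\[ \nu_1=\nu_2:=\frac{\lambda_N-\mu}{2(\lambda_N-\gamma)},\qquad\nu_3:=\frac{\mu-\gamma}{\lambda_N-\gamma},\qquad L(\mu):=\sum_j\nu_jL^{(j)}. \]
The coefficients sum to $1$, they are nonnegative for $\mu\in[g,\lambda_N]$, and
\begin{equation}\label{eq:mu}
L(\mu)f=\mu f,\qquad\sum_j\abs{\nu_j}\le\kappa(\mu):=\frac{\lambda_N+g+2\abs{\mu}}{\lambda_N-g}.
\end{equation}
The matrix $L(0)$ hides the disagreement $f$ from every measurement, although $\kappa(0)$ exceeds $1$ only by $O(N^{-2})$. This gives the lower bound.

\begin{theorem}\label{thm:linear}
Let $N\ge12$. Fix any sampling sequence and any linear protocol in the sense of Definition~\ref{def:linear}, and let $p_0=f$ and $v_0=0$. For every $k$ there is a sequence of the graphs \eqref{eq:three} for which
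\[ \Delta(t_k)\ge\Big(\frac{\lambda_N-g}{\lambda_N+g}\Big)^k\Delta(0)\ge\Big(1-\frac{130\lambda_2}{\lambda_NN^2}\Big)^k\Delta(0). \]
\end{theorem}
\begin{proof}
The state $z_k:=(p_k,v_k,\eta_k)$ satisfies $z_{k+1}=\Phi_k(L_k)z_k$ with $\Phi_k$ affine. This recursion makes sense for every real matrix $L_k$. Take $L_k=L(0)$ for all $k$. If $z_k=(f,0,0)$, then $Y_k=0$ by \eqref{eq:mu}. Hence $u_k=0$ and $\eta_{k+1}=0$, and so $z_{k+1}=(f,0,0)$. This solution is therefore constant. Lemma~\ref{lem:expand} with $\psi(z):=f^Tp$ now gives a sequence of the graphs \eqref{eq:three} with $\abs{f^Tp_k}\ge\kappa(0)^{-k}$. It remains to note that $\Delta(t_k)\ge\abs{f^Tp_k}$ and $\Delta(0)=1$.
\end{proof}

\subsection{Controllers That Do Not Depend on the Number of Agents}
Let the sampling be uniform with period $h$, and write $x_i:=\mat{p_i&v_i}^T$. Suppose that all agents run the same finite-dimensional compensator
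\begin{equation}\label{eq:lti}
\eta_i^+=A_c\eta_i+B_cy_i,\qquad u_i=C_c\eta_i+D_cy_i,\qquad y_i:=\sum_jw_{ij}(x_j-x_i),
\end{equation}
where $+$ marks the value at the next sample. The static gain \eqref{eq:static} is the case with no $\eta_i$ and with $D_c=\mat{k_p&k_v}$.

\begin{theorem}\label{thm:lti}
Fix $h>0$ and $0<\lambda_2\le\lambda_N$.
\begin{enumerate}
\item[(i)] For every compensator \eqref{eq:lti} there is an $N_0$ such that, for every $N\ge N_0$, consensus fails for some periodic sequence of the graphs \eqref{eq:three} and some initial state of the agents and compensators.
\item[(ii)] Let $N\ge12$. If the static gain \eqref{eq:static} achieves consensus from all initial states for all periodic sequences of the graphs \eqref{eq:three}, then
\[ 0<k_v<\frac2{h\lambda_N},\qquad0<k_p\le\frac{16g}{h^2(\lambda_N-g)^2}. \]
\end{enumerate}
\end{theorem}
\begin{proof}
Removing the unobservable part of $(C_c,A_c)$ does not change the possible agent trajectories, so we assume that this pair is observable. The closed loop matrix is $\Phi(L)=I\otimes S_0-L\otimes S_1$, where
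\[ S(\mu):=S_0-\mu S_1=\mat{F-\mu GD_c&GC_c\\-\mu B_c&A_c},\qquad F:=\mat{1&h\\0&1},\qquad G:=\mat{h^2/2\\h}. \]
We restrict $\Phi(L)$ to the subspace of states whose average over the agents is zero, which is invariant whenever $\one^TL=0$. If a solution in this subspace reaches consensus, then all $x_i$ tend to zero. So do all $y_i$ and all $u_i=(v_i^+-v_i)/h$, and by observability so do all $\eta_i$. Thus every solution in this subspace that does not tend to zero violates consensus.

By \eqref{eq:mu}, each eigenvalue of $S(\mu)$ is an eigenvalue of the restriction of $\Phi(L(\mu))$. Considering the constant graph $L^{(3)}$, and then Corollary~\ref{cor:unstable}, we find that consensus for all periodic sequences requires
\begin{equation}\label{eq:necessary}
\rho(S(\lambda_N))<1\qquad\text{and}\qquad\rho(S(\mu))\le\kappa(\mu)\quad\text{for all }\mu\in\R.
\end{equation}

(i) Let $\chi_0(z):=\det(zI-A_c)$ and $C(z):=D_c+C_c(zI-A_c)^{-1}B_c$. The matrix $GC(z)$ has rank at most one, so
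\[ \det(zI-S(\mu))=\chi_0(z)\det\big(zI-F+\mu GC(z)\big)=(z-1)^2\chi_0(z)+\mu\chi_1(z) \]
for some polynomial $\chi_1$. If $\chi_1(1)=0$, the first condition in \eqref{eq:necessary} fails. Otherwise, for small $\theta>0$, the number $1+\theta$ is an eigenvalue of $S(\mu_\theta)$, where
\[ \mu_\theta:=-\theta^2\,\frac{\chi_0(1+\theta)}{\chi_1(1+\theta)}=O(\theta^2). \]
Fix such a $\theta$ with $2\abs{\mu_\theta}<\theta\lambda_N$. This choice does not involve $N$. As $N\to\infty$ we have $g\to0$, so $\kappa(\mu_\theta)\to1+2\abs{\mu_\theta}/\lambda_N<1+\theta$. Hence the second condition in \eqref{eq:necessary} fails for all large $N$.

(ii) For a static gain,
\[ S(\mu)=\mat{1-\mu k_ph^2/2&h-\mu k_vh^2/2\\-\mu k_ph&1-\mu k_vh}. \]
Let $\chi$ be the characteristic polynomial of $S(\lambda_N)$. Schur stability requires
\[ \chi(1)=\lambda_Nk_ph^2>0,\qquad\chi(-1)=4-2\lambda_Nk_vh>0, \]
and $\chi(0)=1-\lambda_Nh(k_v-k_ph/2)<1$. These give $k_p>0$ and the bounds on $k_v$. Consequently
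\[ S(-g)\ge\mat{1&h\\gk_ph&1} \]
entrywise, so $\rho(S(-g))\ge1+h\sqrt{gk_p}$. By \eqref{eq:necessary} this is at most $\kappa(-g)=1+4g/(\lambda_N-g)$, which is the bound on $k_p$.
\end{proof}

\begin{remark}
Part (i) needs the assumption that compensator states are not exchanged. To see this, we use a cascade of two first-order protocols, an idea found for example in \citep{Hansson2023}. Put $a:=1/(2\lambda_N)$, $w:=v-\eta$ and $q:=p+h\eta/2$, and let
\[ h\eta^+=-aLq,\qquad hu=-aLw+\eta^+-\eta. \]
Then $w^+=(I-aL)w$ and $q^+=(I-aL)q+h(w+w^+)/2$. By \eqref{eq:degree} we have $\abs{(I-aL)x}^2\le\abs{x}^2-ax^TLx$ for $L\in\B_N$. Lemma~\ref{lem:mirror} then shows that $\Pi w$, $\Pi q$ and $\eta$ tend to zero. So this protocol achieves consensus for every $N$ under uniform sampling. It is still subject to Theorem~\ref{thm:linear}.
\end{remark}

\subsection{Matching Bounds for Static Gains}
For sufficiency we follow the strategy of \citep{Sevim2023} and look for agent coordinates in which every step is a contraction. Since $L$ need not be diagonalizable, we work with \eqref{eq:degree} in place of a modal decomposition.

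\begin{lemma}\label{lem:sufficient}
Let $0<\gamma_0\le\bar d$. Suppose that each $L_k$ is balanced, has in-degrees at most $\bar d$ and satisfies $\gamma(L_k)\ge\gamma_0$. If
\[ 0<k_v\le\frac1{2\hmax\bar d},\qquad0<k_p\le\frac{\gamma_0k_v^2}4, \]
then \eqref{eq:static} gives $\Delta(t)\le Ce^{-\epsilon t/2}\Delta(0)$ for every sampling sequence, where $\epsilon:=k_p/k_v$ and $C$ depends only on $\epsilon$.
\end{lemma}
\begin{proof}
The pair $(\Pi p,\Pi v)$ obeys the same equations as $(p,v)$, so we assume $p,v\perp\one$. Let $y:=\epsilon p$, $s:=v+y$ and $V:=\abs{s}^2+\abs{y}^2$. Consider a time $h\in(0,h_k]$ after the sample $t_k$, and put
\[ w:=hu=-hk_vL_ks,\qquad\delta:=\epsilon h,\qquad\bar v:=s-y+w/2. \]
By \eqref{eq:plant} the new values are $y^+=y+\delta\bar v$ and $s^+=s+w+\delta\bar v$.

Let $Q:=-s^Tw=hk_vs^TL_ks$. The hypotheses and \eqref{eq:degree} give
\[ \abs{w}^2\le Q,\qquad Q\ge4\delta\abs{s}^2,\qquad\delta\le\frac18. \]
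In particular $\abs{s+w/2}\le\abs{s}$, so $\abs{\bar v}^2\le2V$. Using $-y^Tw\le(\abs{y}^2+Q)/2$, we also get
\[ 2\bar v^T(s+y+w)=2\abs{s}^2-2\abs{y}^2-3Q-y^Tw+\abs{w}^2\le2\abs{s}^2-\tfrac32\abs{y}^2. \]
Therefore
\begin{align*}
V^+-V&=-2Q+\abs{w}^2+2\delta\,\bar v^T(s+y+w)+2\delta^2\abs{\bar v}^2\\
&\le-4\delta\abs{s}^2+2\delta\abs{s}^2-\tfrac32\delta\abs{y}^2+\tfrac12\delta V\le-\delta V.
\end{align*}
Thus $V(t)\le e^{-\epsilon t}V(0)$ for all $t\ge0$. The claim follows because $\sqrt V$ and $\Delta$ are equivalent norms.
\end{proof}

\begin{theorem}\label{thm:static}
Consider the static gain \eqref{eq:static} on the class $\B_N$.
\begin{enumerate}
\item[(i)] For $N\ge2$, the gain is admissible and has rate $k_p/(2k_v)$ if
\[ 0<k_v\le\frac1{2\hmax\lambda_N},\qquad0<k_p\le\frac12\cdot\frac{\lambda_2k_v^2}{N^2}. \]
\item[(ii)] For $N\ge25$, the gain is admissible only if
\[ 0<k_v\le\frac2{\hmax\lambda_N},\qquad0<k_p<585\cdot\frac{\lambda_2k_v^2}{N^2}. \]
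\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:mirror}, we may apply Lemma~\ref{lem:sufficient} with $\gamma_0=2\lambda_2/N^2$ and $\bar d=\lambda_N$.

(ii) Theorem~\ref{thm:lti}(ii) with $h\to\hmax$ gives $k_p>0$ and the bounds on $k_v$. Suppose that $k_p\ge9gk_v^2$, so that the remaining inequality fails. On $\one^\perp\times\one^\perp$ let
\[ \mathcal A(L):=\mat{0&I\\-k_pL&-k_vL}. \]
The flow of $\mathcal A(L(\mu))$ preserves the states $(p,v)=(yf,\dot yf)$. In the time variable $\tau=tk_p/k_v$ it acts on them by
\[ y''+a(y'+y)=0,\qquad a=\mu k_v^2/k_p. \]
The value $\mu=g$ gives $a\le1/9$. By Lemma~\ref{lem:oscillator} there are $T_1,T_2>0$ such that
\[ M:=e^{T_2\mathcal A(L(g))}\,e^{T_1\mathcal A(L(9g))} \]
maps $(f,0)$ to $\beta(f,0)$ with $\abs{\beta}>1$. So $\rho(M)>1$.

Since $N\ge25$, we have $9g\le\lambda_N$. Hence the coefficients $\nu_j$ of $L(\mu)$ are nonnegative for $\mu=g$ and for $\mu=9g$. Given such a $\mu$ and a time $T$, use $L^{(1)},L^{(2)},L^{(3)}$ in turn with the sampling intervals $\nu_jT/n$, omitting those of length zero, and repeat this cycle $n$ times. A sample of length $h$ has transition matrix $I+h\mathcal A(L)+O(h^2)$. The total transition matrix is therefore
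\[ \Big(I+\frac Tn\mathcal A(L(\mu))+O(n^{-2})\Big)^n\longrightarrow e^{T\mathcal A(L(\mu))}\qquad(n\to\infty). \]
Concatenate the schedules for $(\mu,T)=(9g,T_1)$ and $(g,T_2)$. For large $n$ all intervals are shorter than $\hmax$, and by continuity the transition matrix has spectral radius greater than $1$. Repeating this schedule periodically makes the disagreement unbounded for some initial state.
\end{proof}

\begin{corollary}\label{cor:rate}
For $N\ge12$, the optimal rate of linear protocols on $\B_N$ satisfies
\[ \frac18\cdot\frac{\lambda_2}{\hmax\lambda_NN^2}\le\alpha_N^*\le143\cdot\frac{\lambda_2}{\hmax\lambda_NN^2}, \]
and the rate on the left is achieved by a static gain.
\end{corollary}
\begin{proof}
For the left inequality take the largest gains in Theorem~\ref{thm:static}(i). For the right one, apply Theorem~\ref{thm:linear} with a constant period $h<\hmax$. It shows that any rate $\alpha$ satisfies
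\[ \alpha h\le\ln\frac{1+g/\lambda_N}{1-g/\lambda_N}\le2\ln3\cdot\frac g{\lambda_N}, \]
where the second step uses the convexity of $\ln\frac{1+x}{1-x}$ on $[0,1/2]$. Let $h\to\hmax$ and note that $130\ln3<143$.
\end{proof}

On the undirected members of $\B_N$, Lemma~\ref{lem:sufficient} applies with $\gamma_0=\lambda_2$ and gives the rate $\lambda_2/(16\hmax\lambda_N)$. So the factor $N^2$ in Corollary~\ref{cor:rate} is caused by the loss of symmetry alone.

\begin{remark}\label{rem:degree}
If the in-degree condition is dropped from $\B_N$, the class grows and all the negative results remain true. Admissible gains still exist. Indeed, $\sum_id_i^2\le\tr L^2\le N\lambda_N^2$, so Lemma~\ref{lem:sufficient} applies with $\bar d=\sqrt N\lambda_N$ and gives a rate of order $N^{-5/2}$. When $\lambda_2=\lambda_N=\lambda$, we have $\sum_i(d_i-\lambda)^2\le\tr(L-\lambda I)^2=\lambda^2$. Then $\bar d=2\lambda$ is valid, and the order $N^{-2}$ is exact without any degree condition. For $\lambda_2<\lambda_N$ we have not proved this.
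\end{remark}

\section{Numerical Examples}
The values below come from evaluating the formulas of Section 4. No simulation is involved.

\begin{example}
For $N=7$ we have $\ell=2$, $b=3$ and $m=5$, and \eqref{eq:P} gives
\[ P=\frac1{42}\mat{
9&9&9&9&0&6&0\\
9&9&9&9&0&6&0\\
9&9&9&9&0&6&0\\
1&1&1&1&28&10&0\\
0&0&0&14&14&14&0\\
0&0&0&0&0&0&42\\
14&14&14&0&0&0&0}. \]
All row and column sums are $1$, and nodes $6$ and $7$ form the path. The last row is $\pi_0$, the first row is $\pi_1=\pi_0P$, and $\pi_1P=\one^T/7$.
\end{example}

\begin{example}
For $\hmax=3$, $\lambda_2=0.3$ and $\lambda_N=6$, the gain reported in \citep[Example 1]{Sevim2023} is $k_p=0.0009$, $k_v=0.1093$. It violates Theorem~\ref{thm:static}(ii) for every $N\ge49$, so it is not admissible on balanced graphs of these sizes.
\end{example}

\begin{example}
In \citep[Example 2]{Sevim2023} there are $N=100$ agents, with $\hmax=1$, $\lambda_2=5$ and $\lambda_N=60$. The reported gain is $k_p=0.0013$, $k_v=0.032$. Here $g=0.0325$, and Theorem~\ref{thm:lti}(ii) with $h=1/2$ requires $k_p<5.8\times10^{-4}$. So this gain loses consensus at the original network size, under uniform sampling, for a periodic sequence of the three graphs \eqref{eq:three}. By Corollary~\ref{cor:rate}, no linear protocol on $\B_{100}$ has a rate above $1.2\times10^{-3}$. On undirected graphs with the same eigenvalue interval, a static gain has rate at least $5.2\times10^{-3}$ for every $N$.
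\end{example}

\section{Conclusion}
The size-independent design of \citep{Sevim2023} cannot be extended from undirected graphs to balanced digraphs, even if all nonzero Laplacian eigenvalues are equal and the sampling is uniform. The obstruction is an explicit balanced graph that has the spectrum of a complete graph and contains a long directed path. For balanced graphs with in-degrees at most $\lambda_N$, the largest admissible ratio $k_p/k_v^2$ and the best rate of the linear protocols of Definition~\ref{def:linear} are both of exact order $N^{-2}$. Memory and message exchange can improve the rate of a static gain by at most a constant factor.

The constants in our upper and lower bounds are far apart, and the best constant in Theorem~\ref{thm:graph} is not determined. It also remains open whether the in-degree condition can be removed from the matching bound when $\lambda_2<\lambda_N$, and whether nonlinear protocols with the same measurements can avoid the factor $N^2$.

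\end{document}
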